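\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}_n}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\hH}{\hat{\mathcal{H}}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PML}{\mathrm{PUPE}_{ML}}
\newcommand{\Ppre}{\mathrm{PUPE}_{p}}
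\newcommand{\Pret}{\mathrm{PUPE}_{\mathcal{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Maximum-Likelihood Subset Recovery in Many-Access Gaussian Channels: A Short Proof of the Exponent $P/4$ for Typical Spherical Codebooks Below Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $\beta n$ codewords from their sum in unit-variance Gaussian noise, when the codebook consists of $n^d$, $d>2$, independent uniform points on the sphere of radius $\sqrt{nP}$. Mirhosseini proposed a spherical-cap filter followed by maximum-likelihood (ML) decoding, and stated that the per-user error of the ML stage has exponent $P/4$. As printed, that statement is false. We give a short proof of its corrected form: if $2\beta(d-1)<1$, and codewords lost by the filter are counted separately, then the ML stage has exponent exactly $P/4$ for all but a vanishing fraction of codebooks. The proof uses a union bound, Jensen's inequality, and the exchange of a single codeword. We also show that each qualification is needed. The ensemble average has a smaller exponent, which we determine in the same range. The exponent drops below $P/4$ when $2\beta(d-1)\ge1$, and it is zero if the losses of the proposed filter are included.
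\end{abstract}

\section{Introduction}

In unsourced random access, many devices share one codebook and the receiver has to report only which messages were sent \cite{Polyanskiy2017}. Dense networks lead to the many-access scaling, in which the number of senders grows with the blocklength $n$ \cite{Chen2017}. Mirhosseini \cite{Mir} combined these features in a model with $\beta n$ senders and a spherical codebook of size $n^d$. The decoder proposed there discards the codewords outside a cap around the channel output and applies maximum likelihood (ML) to the rest. The main result, \cite[Theorem 7]{Mir}, assigns the exponent $P/4$ to the per-user probability of error (PUPE) of the ML stage. It comes after limit theorems for the direction of the output, the retention probability, and the number of codewords in the cap.

That theorem needs a correction before it can be proved. Its proof averages over the codebook and, in \cite[(44)--(45)]{Mir}, neglects a term known only to be $o(1)$ against an exponentially small one. The neglected term in fact dominates. In addition, \cite[(47)]{Mir} uses a term of a union bound as a lower bound. We prove both bounds with the constant $P/4$ for a \emph{typical} codebook, provided that $2\beta(d-1)<1$ (Theorem~\ref{thm:main}). As in the calculation of \cite{Mir}, the losses of the filter are kept apart from the errors of the ML stage. Our range contains the whole region $\beta\le1/(2d)$ that \cite{Mir} imposes for reliable decoding, and contains $\beta<1/4$ when $d\le3$. The proof consists of Lemmas~\ref{lem:typical}--\ref{lem:swap} and one count. It needs no information about the direction of the output or the population of the cap. Theorems~\ref{thm:avg} and~\ref{thm:filter}, which are not used in that proof, show that none of the three qualifications can be removed.

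Several ingredients have precedents. Union bounds arranged by the number of wrong codewords appear, for Gaussian codebooks, in \cite{Polyanskiy2017,RXZ,MS}. The boundary $2\beta(d-1)=1$ is the capacity threshold of \cite{RXZ,MS} written in the present scaling. Controlling all small error sets by one geometric event is also familiar; see \cite{Pap} for a recent instance. Typical codes are known to outperform the ensemble average at low rates \cite{BF,Merhav}, and the two exponents found here are the classical zero-rate exponents of the single-user Gaussian channel \cite{Shannon1959}. Finally, applying Jensen's inequality to Gaussian radii is a standard way to compare moments of spherical and Gaussian sums; see \cite[Section 2.1]{JTT}. We adapt it to the Bhattacharyya bound in Lemma~\ref{lem:gauss}, which is what keeps the treatment of large error sets short.

\emph{Notations}: Logarithms are natural, $[M]=\{1,\dots,M\}$, and $\xrightarrow{P}$ is convergence in probability. A $K$-set is a $K$-element subset of $[M]$. We put $\bs_i=\bx_i/\sqrt{nP}$, $\bx_\cA=\sum_{i\in\cA}\bx_i$ and $\bs_\cA=\sum_{i\in\cA}\bs_i$. The standard Gaussian tail $Q$ satisfies $Q(t)\le e^{-t^2/2}$ for $t\ge0$, and $Q(t)=e^{-t^2/2-O(\log t)}$ as $t\to\infty$. Implied constants may depend on $P,\beta,d$, and $n$ is taken sufficiently large.

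\section{System Model}

Fix $P>0$, $\beta>0$ and $d>2$. Let $M=n^d$ and $K=\beta n$, treated as integers as in \cite{Mir}. The codebook $\cC$ consists of
\begin{equation}
\bx_m=\sqrt{nP}\,\bX_m/\|\bX_m\|,\qquad m\in[M],
\end{equation}
where the $\bX_m\sim\mathcal N(\mathbf 0,\mathbf I_n)$ are independent. A uniformly random $K$-set $\cS$ is sent, and the receiver sees
\begin{equation}
\bY=\bx_\cS+\bZ,\qquad \bZ\sim\mathcal N(\mathbf 0,\mathbf I_n),
\end{equation}
with $\cC,\cS,\bZ$ independent. For a threshold $\tau_n\le0$, the filter keeps the indices
\begin{equation}
\hH=\{j\in[M]:\ip{\bs_j}{\bY}\ge\tau_n\|\bY\|\}.
\end{equation}
Thus $\tau_n=0$ keeps a hemisphere and $\tau_n=-1$ keeps everything. We call the thresholds used in \cite{Mir} \emph{admissible}; they are
\begin{equation}
\tau_n=-a_n/\sqrt n,\qquad a_n\to\infty,\quad a_n=o(\sqrt n).
\end{equation}
The two-stage decoder minimizes $\|\bY-\bx_\cA\|$ over $K$-sets $\cA\subset\hH$, and returns $\hH$ if there are none.

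\begin{defn}(\textit{Errors of the two stages}):
Let $\hS$ minimize $\|\bY-\bx_\cA\|$ over $K$-sets $\cA\subset\hH\cup\cS$. Define
\begin{align}
\Ppre(\cC)&=K^{-1}\,\E\bigl[\,|\cS\setminus\hH|\;\big|\;\cC\bigr],\\
\PML(\cC)&=K^{-1}\,\E\bigl[\,|\cS\setminus\hS|\;\big|\;\cC\bigr].
\end{align}
\end{defn}

Ties have probability zero. The set $\hS$ describes the ML stage analyzed in \cite[(33)--(37)]{Mir}, where $\cS$ competes with the sets obtained by replacing some of its elements with unsent ones from the cap. On the retention event $\cR=\{\cS\subset\hH\}$, it is the output of the two-stage decoder. One can instead isolate the ML stage by conditioning on $\cR$; Theorem~\ref{thm:filter} covers that convention too.

\section{Sums of Spherical Codewords}

Let $T$ be the inner product of a uniform unit vector in $\mathbb R^n$ with an independent unit vector. It is symmetric, and the standard bound on the area of a cap \cite[Lemma 2.2]{Ball} reads
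\begin{equation}\label{eq:cap}
\Prob[T\ge t]\le e^{-nt^2/2},\qquad t\ge0.
\end{equation}

\begin{lemma}\label{lem:typical}
Let $\mu_n=\sqrt{4(d+1)(\log n)/n}$. With probability $1-O(n^{-2})$, the codebook has both of the following properties.
\begin{itemize}
\item[(i)] $|\ip{\bs_i}{\bs_j}|\le\mu_n$ for all $i\ne j$.
\item[(ii)] For every $K$-set $\cA$, some $j\notin\cA$ has $\ip{\bx_j}{\bx_\cA}\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:cap}, (i) fails with probability at most $M^2e^{-n\mu_n^2/2}=n^{-2}$. Given $\bx_\cA$, the $M-K$ inner products in (ii) have independent fair signs. So (ii) fails with probability at most $M^K2^{-(M-K)}=O(n^{-2})$.
\end{proof}

Property (i) controls sums of a bounded number of codewords. For longer sums, we restore the Gaussian radii.

\begin{lemma}\label{lem:gauss}
Let $\Delta_\ell$ be a sum of $2\ell$ codewords with fixed distinct indices and fixed signs. Then
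\begin{equation}
B_\ell\triangleq\E\,e^{-\|\Delta_\ell\|^2/8}\le e^{\ell P/2}\,(1+\ell P/2)^{-n/2}.
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, take $\Delta_\ell=\sum_{i\le2\ell}\bx_i$. The radii $r_i=\|\bX_i\|/\sqrt n$ are i.i.d.\ and independent of $\cC$. They satisfy $(\E r_1)^2\le\E r_1^2=1$ and
\[
\mathrm{Var}(r_1)\le\E(r_1-1)^2\le\E(r_1^2-1)^2=2/n .
\]
The vector $\bG=\sum_{i\le2\ell}r_i\bx_i$ has law $\mathcal N(\mathbf 0,2\ell P\,\mathbf I_n)$, and
\begin{align*}
\E\bigl[\|\bG\|^2\,\big|\,\cC\bigr]&=(\E r_1)^2\|\Delta_\ell\|^2+2\ell nP\,\mathrm{Var}(r_1)\\
&\le\|\Delta_\ell\|^2+4\ell P .
\end{align*}
Jensen's inequality, applied given $\cC$, now yields
\[
(1+\ell P/2)^{-n/2}=\E\,e^{-\|\bG\|^2/8}\ge e^{-\ell P/2}B_\ell .\qedhere
\]
\end{proof}

\section{Geometric Decoding}

Given $\cC$ and $\cS$, another $K$-set $\cA$ \emph{beats} $\cS$ if $\bx_\cA$ is closer to $\bY$ than $\bx_\cS$ is. This means $\ip{\bZ}{\bx_\cA-\bx_\cS}>\|\bx_\cA-\bx_\cS\|^2/2$, which has probability
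\begin{equation}\label{eq:pair}
Q(\|\bx_\cA-\bx_\cS\|/2)\le e^{-\|\bx_\cA-\bx_\cS\|^2/8}.
\end{equation}
For a lower bound on the error, we need a competitor that also passes the filter.

\begin{lemma}\label{lem:swap}
Fix $\cC$ and $\cS$. Suppose that $i\in\cS$, $j\notin\cS$ and $\ip{\bx_j}{\bx_\cS}\ge0$. Then, for every $\tau_n\le0$,
\begin{equation}
\Prob[\hS\ne\cS\mid\cC,\cS]\ge\tfrac12\,Q(\|\bx_j-\bx_i\|/2).
\end{equation}
\end{lemma}
\begin{proof}
The codewords have equal norms, so $\bx_j-\bx_i$ and $\bx_j+\bx_i$ are orthogonal. Hence the events
\[
\ip{\bZ}{\bx_j-\bx_i}>\tfrac12\|\bx_j-\bx_i\|^2,\qquad\ip{\bZ}{\bx_j+\bx_i}\ge0
\]
are independent, with probabilities $Q(\|\bx_j-\bx_i\|/2)$ and $1/2$. Adding the two inequalities gives $\ip{\bZ}{\bx_j}>0$. Then $\ip{\bx_j}{\bY}>0$, so $j\in\hH$. The set $(\cS\setminus\{i\})\cup\{j\}$ is therefore a candidate, and by the first event it beats $\cS$.
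\end{proof}

Although we do not need it below, the vanishing of the pre-filtering error for admissible thresholds \cite[Theorem 6]{Mir} also has a direct proof.

\begin{thm}\label{thm:pre}
For every $\beta>0$ and $\tau_n\le0$, we have $\E[\Ppre(\cC)]\le e^{-n\tau_n^2/2}$.
\end{thm}
\begin{proof}
Fix $\cS$ and $i\in\cS$. The vector $\bW=\bY-\bx_i$ is independent of $\bs_i$. Adding a positive multiple of $\bs_i$ to $\bW$ cannot increase its angle with $\bs_i$. Thus $\ip{\bs_i}{\bY}/\|\bY\|\ge\ip{\bs_i}{\bW}/\|\bW\|$. The right side has the law of $T$, and \eqref{eq:cap} applies.
\end{proof}

\section{Per-User Error Probabilities}

We can now prove the corrected form of \cite[Theorem 7]{Mir}.

\begin{thm}\label{thm:main}
Let $2\beta(d-1)<1$, and let $\tau_n\le0$ be arbitrary. With probability $1-O(n^{-2})$ over the codebook,
\begin{equation}\label{eq:main}
\PML(\cC)=\exp\bigl\{-nP/4+O(\sqrt{n\log n})\bigr\}.
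\end{equation}
In particular, almost surely,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}-\frac1n\log\PML(\cC)=\frac P4 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Lower bound.} Let $\cC$ satisfy (i) and (ii). For every $\cS$, property (ii) supplies an index $j$ for Lemma~\ref{lem:swap}. By (i), $\|\bx_j-\bx_i\|^2\le2nP(1+\mu_n)$ for any $i\in\cS$. An error costs at least one codeword, so
\begin{equation}\label{eq:lower}
\PML(\cC)\ge\frac1{2K}\,Q\Bigl(\sqrt{nP(1+\mu_n)/2}\Bigr).
\end{equation}

\emph{Upper bound.} Let every $K$-set compete, whether or not it passes the filter. By \eqref{eq:pair}, $\PML(\cC)\le\sum_{\ell=1}^KU_\ell$, where
\begin{equation}\label{eq:U}
U_\ell\triangleq\E\Bigl[\sum_{\cA:\,|\cS\setminus\cA|=\ell}e^{-\|\bx_\cA-\bx_\cS\|^2/8}\;\Big|\;\cC\Bigr].
\end{equation}
For $3\le\ell\le K$, the number of terms in \eqref{eq:U} is
\[
\binom K\ell\binom{M-K}\ell\le(2e)^K\Bigl(\frac MK\Bigr)^{\ell}\le(2e\beta^{-d})^K\,\ell^{(d-1)K}.
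\]
The first step uses $K^\ell/\ell!\le e^K$. The second uses $M/K=\beta^{-d}K^{d-1}$, $\beta<1$, and $K^\ell\le\ell^K$; the last holds because $(\log t)/t$ decreases for $t\ge3$. Put $\delta=\frac12-\beta(d-1)>0$. Multiplying by the bound of Lemma~\ref{lem:gauss} gives
\[
\E U_\ell\le(C\ell^{-\delta})^n,\qquad C=(2e^{1+P/2}\beta^{-d})^\beta\sqrt{2/P}.
\]
Fix an integer $L\ge3$ with $CL^{-\delta}\le e^{-P}$. Then
\begin{equation}\label{eq:tail}
\E\sum_{\ell>L}U_\ell\le Ke^{-nP}.
\end{equation}
By Markov's inequality, $\sum_{\ell>L}U_\ell\le e^{-nP/2}$ except with probability $Ke^{-nP/2}$.

For $\ell\le L$, expanding the square and using (i) gives
\[
\|\bx_\cA-\bx_\cS\|^2\ge2\ell nP(1-2\ell\mu_n)\ge2nP(1-2L\mu_n).
\]
There are at most $L(KM)^L$ such sets $\cA$. Hence, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:upper}
\PML(\cC)\le L(KM)^Le^{-nP(1-2L\mu_n)/4}+e^{-nP/2}.
\end{equation}
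Since $L$ is constant and $n\mu_n=O(\sqrt{n\log n})$, the bounds \eqref{eq:lower} and \eqref{eq:upper} give \eqref{eq:main}. The Borel--Cantelli lemma gives \eqref{eq:limit}.
\end{proof}

The estimate \eqref{eq:main} is uniform. So the average over codebooks also has exponent $P/4$ once a set of probability $O(n^{-2})$ is discarded. The next theorem shows that something must be discarded. Define
\begin{equation}
E_0(P)\triangleq\min_{|t|<1}\Bigl\{\frac{P(1-t)}4-\frac12\log(1-t^2)\Bigr\}.
\end{equation}
The function in braces is strictly convex, equals $P/4$ at $t=0$, and has its minimum at $t^*=(\sqrt{P^2+4}-2)/P\in(0,1)$. Hence $E_0(P)<P/4$ for every $P>0$.

\begin{thm}\label{thm:avg}
For every $\beta>0$ and all thresholds $\tau_n\le0$,
\begin{equation}
\limsup_{n\to\infty}-\frac1n\log\E[\PML(\cC)]\le E_0(P)<\frac P4 .
\end{equation}
If $2\beta(d-1)<1$, the limit exists and equals $E_0(P)$.
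\end{thm}
\begin{proof}
The average is governed by rare codebooks in which a sent and an unsent codeword have correlation near $t^*$. Appendix~\ref{app:avg} contains the full argument.
\end{proof}

It remains to examine the role of the filter and the range of $\beta$. The error of the two-stage decoder given retention is
\begin{equation}
\Pret(\cC)\triangleq K^{-1}\,\E\bigl[\,|\cS\setminus\hS|\;\big|\;\cC,\cR\bigr].
\end{equation}

\begin{thm}\label{thm:filter}
Let the thresholds be admissible.
\begin{itemize}
\item[(a)] For every $\beta>0$, $-\frac1n\log\Ppre(\cC)\xrightarrow{P}0$. The total per-user error of the two-stage decoder is at least $\Ppre(\cC)$, so it has exponent zero, both in probability and on average.
\item[(b)] If $2\beta(d-1)<1$, then $-\frac1n\log\Pret(\cC)\xrightarrow{P}P/4$.
\item[(c)] If $2\beta(d-1)\ge1$, there is a constant $\gamma<P/4$ such that $\PML(\cC)$ and $\Pret(\cC)$ both exceed $e^{-n\gamma}$ with probability tending to one. If $2\beta(d-1)>1$, this holds for every $\gamma>0$.
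\end{itemize}
\end{thm}
\begin{proof}
Exchanging $o(n)$ codewords turns most $K$-sets into one that passes the filter, or into one that fails it. Both kinds therefore have frequency $e^{-o(n)}$. Parts (a) and (b) follow from this and Theorem~\ref{thm:main}, and (c) follows by comparing volumes. Appendix~\ref{app:filter} contains the full argument.
\end{proof}

\section{Conclusion}

For a typical spherical codebook with $2\beta(d-1)<1$, the exponent $P/4$ of the ML stage is the cost of confusing two nearly orthogonal codewords. A Gaussian comparison makes all errors beyond a constant size negligible, and the cap has no effect on this exponent. The constant $P/4$ is lost if one averages over all codebooks, leaves this range, or includes the losses of an admissible filter. We have not determined the exact exponent on the boundary $2\beta(d-1)=1$.

\appendices

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}

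\begin{proof}
The density of $T$ on $(-1,1)$ is $c_n(1-t^2)^{(n-3)/2}$, with $c_n=\Theta(\sqrt n)$. Integrating over $[t^*,t^*+1/n]$ gives
\[
\Prob[T\ge t^*]\ge\bigl(1-(t^*)^2\bigr)^{n/2}e^{-o(n)} .
\]
Fix $\cS$, $i\in\cS$ and $j\notin\cS$. With probability $\frac12\Prob[T\ge t^*]$, we have both $\ip{\bs_i}{\bs_j}\ge t^*$ and $\ip{\bx_j}{\bx_{\cS\setminus\{i\}}}\ge0$. Lemma~\ref{lem:swap} then applies, so
\begin{align*}
\E[\PML(\cC)]&\ge\frac{\Prob[T\ge t^*]}{4K}\,Q\Bigl(\sqrt{nP(1-t^*)/2}\Bigr)\\
&\ge e^{-nE_0(P)-o(n)} .
\end{align*}

For the reverse bound, let $\phi$ be the characteristic function of a codeword. It is real, and $|\phi|\le1$. The identity $e^{-\|\bv\|^2/8}=\E\,e^{\mathrm i\ip{\bZ/2}{\bv}}$ gives $B_\ell=\E[\phi(\bZ/2)^{2\ell}]\le B_1$. By the density of $T$,
\[
B_1=\E\,e^{-nP(1-T)/4}\le2c_n\,e^{-(n-3)E_0(P)} .
\]
If $2\beta(d-1)<1$, then \eqref{eq:U} and \eqref{eq:tail} yield
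\[
\E[\PML(\cC)]\le L(KM)^LB_1+Ke^{-nP},
\]
which is at most $e^{-nE_0(P)+o(n)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:filter}}\label{app:filter}

Put $\bz=\bZ/\sqrt{nP}$, $\by=\bs_\cS+\bz$ and $b_n=\sqrt{a_n}$. Since $\E\,e^{\|\bZ\|^2/4}=2^{n/2}$,
\begin{equation}
\zeta_n\triangleq\Prob[\|\bz\|>b_n]\le2^{n/2}e^{-nPa_n/4},
\end{equation}
which decays faster than any exponential in $n$.

Fix $\epsilon\in(0,1/4)$. Call a $K$-set $\cA$ \emph{balanced} if $\bigl|\|\bs_\cA\|/\sqrt K-1\bigr|\le\epsilon$. A balanced set is
\begin{itemize}
\item \emph{safe} if $\ip{\bs_k}{\bs_\cA}\ge-b_n$ for all $k\in\cA$ and for at least one $k\notin\cA$, called a witness;
\item \emph{lossy} if $\ip{\bs_k}{\bs_\cA}\le-3\sqrt\beta\,a_n$ for some $k\in\cA$.
\end{itemize}
Suppose that $\cA$ is balanced and
\begin{equation}\label{eq:near}
\|\by-\bs_\cA\|\le2b_n .
\end{equation}
Then $\sqrt K/2\le\|\by\|\le2\sqrt K$, so $\tau_n\|\by\|$ lies between $-2\sqrt\beta\,a_n$ and $-\sqrt\beta\,a_n/2$. Also, each $\ip{\bs_k}{\by}$ is within $2b_n=o(a_n)$ of $\ip{\bs_k}{\bs_\cA}$. Thus, under \eqref{eq:near}, a safe set and its witness lie in $\hH$, whereas a lossy set is not contained in $\hH$.

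\begin{lemma}\label{lem:count}
For every $\beta>0$ and admissible thresholds, there is a deterministic sequence $\eta_n\to0$ such that, with probability tending to one, the safe sets and the lossy sets each make up a fraction at least $e^{-n\eta_n}$ of all $K$-sets.
\end{lemma}

\begin{proof}
Let $m=\lceil n\sqrt{|\tau_n|}\,\rceil=o(n)$. For a fixed ordered pair $(\cA,\cB)$ of disjoint $K$-sets, put $i=\min\cA$. The following hold with probability tending to one.
\begin{enumerate}
\item The matrix with columns $\bs_k$, $k\in\cA\cup\cB$, has operator norm at most $\kappa=2(2+\sqrt{2\beta})$.
\item $\bigl|\|\bs_\cA\|/\sqrt K-1\bigr|\le\epsilon/2$ and $\ip{\bs_i}{\bs_\cA}\le a_n$.
\item At least $m$ indices $k\in\cA\setminus\{i\}$ have $\ip{\bs_i}{\bs_k}\ge n^{-1/2}$, and at least $m$ indices $k\in\cB$ have $\ip{\bs_i}{\bs_k}\le0$.
\end{enumerate}
For 1), an $n\times2K$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt{2K}+t$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Vershynin}. Take $t=\sqrt n$, and note that each column has norm at least $\sqrt n/2$ except with exponentially small probability. For 2), use Chebyshev's inequality: $\|\bs_\cA\|^2$ and $\ip{\bs_i}{\bs_\cA}$ have means $K$ and $1$, and variances $2K(K-1)/n$ and $(K-1)/n$. The counts in 3) are binomial, with success probabilities tending to $Q(1)$ and $1/2$.

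By Markov's inequality, with probability tending to one the codebook is such that at least half of all pairs satisfy 1)--3). We modify any such pair in two ways, by exchanges between $\cA$ and $\cB$. By 1), $o(n)$ exchanges move $\bs_\cA$ by $o(\sqrt n)$, so by 2) they leave $\cA$ balanced.

To obtain a lossy set, exchange the two groups of $m$ indices in 3). Afterwards,
\[
\ip{\bs_i}{\bs_\cA}\le a_n-\frac m{\sqrt n}\le a_n\bigl(1-|\tau_n|^{-1/2}\bigr)\le-3\sqrt\beta\,a_n .
\]

To obtain a safe set, note that 1) gives $\ip{\bs_\cB}{\bs_\cA}\ge-\kappa^2K$ after any number of exchanges. So there is always a $j\in\cB$ with $\ip{\bs_j}{\bs_\cA}\ge-\kappa^2$. As long as some $k\in\cA$ has $\ip{\bs_k}{\bs_\cA}<-b_n$, exchange $k$ with such a $j$. Each step increases $\|\bs_\cA\|^2$ by at least
\[
2\ip{\bs_j-\bs_k}{\bs_\cA}\ge2(b_n-\kappa^2)\ge b_n .
\]
Since $\|\bs_\cA\|^2\le\kappa^2K$ throughout, the process stops within $\kappa^2K/b_n=o(n)$ steps. (This is the usual energy argument for local search, as in \cite{Hopfield}.) The final set is safe, with a witness in $\cB$.

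Both procedures preserve $\cA\cup\cB$ and make at most $h=\max\{m,\kappa^2K/b_n\}=o(n)$ exchanges. A given final pair therefore arises from at most $\sum_{r\le h}\binom Kr^2=e^{o(n)}$ initial pairs. Hence a fraction $e^{-o(n)}$ of all pairs have a safe first component, and likewise a lossy one. Every $K$-set is the first component of equally many pairs, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Fix a codebook for which the conclusion of Lemma~\ref{lem:count} holds. Let $q_n=\Prob[\cR,\ \hS\ne\cS\mid\cC]$. Both $\PML(\cC)$ and $\Pret(\cC)$ are at least $q_n/K$.

(a) If $\cS$ is lossy and $\|\bz\|\le b_n$, the filter loses a sent codeword. Thus $\Ppre(\cC)\ge e^{-n\eta_n}(1-\zeta_n)/K$.

(b) We may assume that (i) and \eqref{eq:main} also hold. If $\cS$ is safe and $\|\bz\|\le b_n$, then $\cS$ and its witness $j$ pass the filter. Hence $\Prob[\cR\mid\cC]\ge e^{-n\eta_n}(1-\zeta_n)$, and
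\[
\Pret(\cC)\le\frac{\PML(\cC)}{\Prob[\cR\mid\cC]}\le e^{-nP/4+o(n)} .
\]
For the lower bound, replace one element of a safe $\cS$ by $j$. By (i) and the pairwise probability in \eqref{eq:pair},
\[
q_n\ge e^{-n\eta_n}\Bigl[Q\Bigl(\sqrt{nP(1+\mu_n)/2}\Bigr)-\zeta_n\Bigr],
\]
and the right side is $e^{-nP/4-o(n)}$.

(c) The number $N$ of safe sets satisfies
\[
N\ge e^{-n\eta_n}(M/K)^K=e^{-n\eta_n}\beta^{-\beta n}n^{\beta(d-1)n}.
\]
For a constant $\rho>0$, call a safe set $\cA$ \emph{isolated} if $\|\bs_\cA-\bs_{\cA'}\|>2\rho$ for every other safe set $\cA'$. The balls of radius $\rho$ around the sums of isolated sets are disjoint, and they lie in a ball of radius $\rho+(1+\epsilon)\sqrt{\beta n}$. The number of isolated sets is therefore at most
\[
\bigl(1+(1+\epsilon)\sqrt{\beta n}/\rho\bigr)^n .
\]
If $2\beta(d-1)>1$, this is $o(N)$ for every $\rho>0$. If $2\beta(d-1)=1$, then $\beta<1/2$. In that case choose $\epsilon$ and $\rho$ with $(1+\epsilon)^2\beta<\rho^2<1/2$, and the number is again $o(N)$.

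So at least half of the safe sets $\cS$ have a safe $\cA\ne\cS$ with $\|\bs_\cA-\bs_\cS\|\le2\rho$. When $\|\bz\|\le b_n$, both sets satisfy \eqref{eq:near} and pass the filter. Moreover, $\cA$ beats $\cS$ with probability at least $Q(\rho\sqrt{nP})$. Therefore
\[
q_n\ge\tfrac12e^{-n\eta_n}\bigl[Q(\rho\sqrt{nP})-\zeta_n\bigr]=e^{-n\rho^2P/2-o(n)},
\]
and every $\gamma>\rho^2P/2$ has the required property. At equality $\rho^2P/2<P/4$, and under strict inequality $\rho$ can be arbitrarily small.
\end{proof}

\end{document}
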